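# A short proof of structure-preserving tangential interpolation for port-Hamiltonian descriptor systems in staircase form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moser and Lohmann reduce a regular, linear time-invariant port-Hamiltonian descriptor system in staircase form by multiplying its Rosenbrock system matrix with two different reduction matrices. Provided that no shift is an eigenvalue of the original or the reduced pencil, the resulting model has a port-Hamiltonian proper subsystem, keeps the improper part of the original transfer function and interpolates this function tangentially. We give a short, self-contained proof of their theorem under the same assumptions. It rests on one observation: the left reduction matrix annihilates the block columns of the system matrix that belong to the algebraic variables. The reduction is therefore a congruence, and the interpolation conditions can be read off from the state equations.

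**Keywords:** port-Hamiltonian systems; descriptor systems; tangential interpolation; congruence

## 1. Introduction

Port-Hamiltonian (pH) models describe a physical system by how it stores, exchanges and dissipates energy. When algebraic constraints are present, as in electric circuits, one obtains pH differential-algebraic equation systems (pH-DAEs). Large models of this kind are replaced in simulation by reduced-order models (ROMs). A useful ROM has to retain the pH structure, so that it remains passive. It also has to reproduce any growth of the transfer function at high frequencies that the constraints cause.

Interpolatory methods are a standard way of computing ROMs [2, 5]. For pH systems without constraints, structure-preserving tangential interpolation was developed in [6], and the polynomial part of unstructured descriptor systems was treated in [7]. Several classes of pH-DAEs were then considered in [3, 8]. Moser and Lohmann [9, Theorem 3.3] found one construction for all regular, linear time-invariant pH-DAEs in staircase form, whatever their differentiation index. (Our numbering and comparisons refer to the arXiv version of [9].)

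Their proof, the only one known to us, passes through an intermediate ROM that still contains all constraints. This model is decoupled by a strict system equivalence, and its proper part is extracted. The pH structure of that part comes from a separate result of Moser, Schwerdtner, Mehrmann and Voigt [10, Theorem 1]. This raises a question: can the properties of the ROM be seen directly from the two reduction matrices?

We show that they can. The theorem and the reduction matrices are those of [9]. Our contribution is a proof that

- (i) obtains the pH structure by recognizing the two-sided reduction as a congruence,
- (ii) obtains interpolation and the polynomial part from the same observation, assuming as in [9] that both pencils are nonsingular at the shifts, and
- (iii) needs no decoupling transformation, no intermediate ROM and no earlier theorem on model reduction or pH systems.

Section 2 fixes the notation and the hypotheses. Section 3 contains the proof and compares it with earlier arguments, and Section 4 concludes.

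## 2. Preliminaries

Throughout, the full-order model is

$$
E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t), \tag{1}
$$

with $E,A\in\mathbb R^{n\times n}$, $B,C^{\mathsf T}\in\mathbb R^{n\times m}$ and $D\in\mathbb R^{m\times m}$. It is assumed to be *regular*, that is, $\det(sE-A)$ is not the zero polynomial. We write $M\ge0$ ($M>0$) if $M$ is symmetric and positive semi-definite (definite). Ranges are taken over $\mathbb C$, and matrix blocks may be empty.

### 2.1. The system matrix

The *Rosenbrock system matrix* [11] and the transfer function of (1) are

$$
\mathcal P(s)=\begin{bmatrix}sE-A&-B\\ C&D\end{bmatrix},\qquad H(s)=C(sE-A)^{-1}B+D .
$$

We use the same definitions when $D$ is a polynomial in $s$, as it will be for the ROM. Let $\sigma E-A$ be nonsingular. Solving the first block row for $x$ shows that, for complex vectors $x,b,y$,

$$
\mathcal P(\sigma)\begin{bmatrix}x\\ b\end{bmatrix}=\begin{bmatrix}0\\ y\end{bmatrix}
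\quad\Longleftrightarrow\quad
x=(\sigma E-A)^{-1}Bb\ \text{ and }\ y=H(\sigma)b. \tag{2}
$$

The *polynomial part* of $H$ is the unique matrix polynomial whose difference from $H(s)$ tends to zero as $s\to\infty$.

### 2.2. Interpolatory reduction

Let shifts $\sigma_1,\dots,\sigma_r\in\mathbb C$ and tangential directions $b_1,\dots,b_r\in\mathbb C^m$ be given. We seek a ROM whose transfer function $H_r$ satisfies

$$
H_r(\sigma_i)b_i=H(\sigma_i)b_i,\qquad i=1,\dots,r. \tag{3}
$$

The ROM is built from a matrix $V\in\mathbb R^{n\times r}$ with

$$
(\sigma_iE-A)^{-1}Bb_i\in\operatorname{range}(V),\qquad i=1,\dots,r. \tag{4}
$$

The standing assumption in [9, Section 2.2] is that the original and the reduced pencil are both nonsingular at every shift.

### 2.3. Port-Hamiltonian systems in staircase form

**Definition 2.1** ([4, 9]). The regular system (1) is a *pH-DAE* if

$$
\mathcal P(s)=s\underbrace{\begin{bmatrix}E&0\\0&0\end{bmatrix}}_{\mathcal E}
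+\underbrace{\begin{bmatrix}-J&-G\\ G^{\mathsf T}&N\end{bmatrix}}_{\Gamma}
+\underbrace{\begin{bmatrix}R&P\\ P^{\mathsf T}&S\end{bmatrix}}_{W} \tag{5}
$$

and the *pH structural constraints* $\mathcal E\ge0$, $\Gamma^{\mathsf T}=-\Gamma$ and $W\ge0$ hold. Thus $A=J-R$, $B=G-P$, $C=(G+P)^{\mathsf T}$ and $D=S+N$.

**Definition 2.2** ([1, 3, 9]). A pH-DAE is in *staircase form* if its state is partitioned into blocks of sizes $n_1,n_2,n_3,n_4$, with $n_1=n_4$, such that

- (i) $E=\operatorname{diag}(E_{11},E_{22},0,0)$ with $E_{11}>0$ and $E_{22}>0$,
- (ii) $J_{42}$, $J_{43}$, $J_{44}$, $P_4$ and the fourth block row and column of $R$ vanish, and
- (iii) $J_{41}$ and $J_{33}-R_{33}$ are invertible.

As in [9], this form is a hypothesis of the theorem. Written out, the system matrix is

$$
\mathcal P(s)=\begin{bmatrix}
sE_{11}-A_{11}&-A_{12}&-A_{13}&-A_{14}&-B_1\\
-A_{21}&sE_{22}-A_{22}&-A_{23}&0&-B_2\\
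-A_{31}&-A_{32}&-A_{33}&0&-B_3\\
A_{14}^{\mathsf T}&0&0&0&-B_4\\
C_1&C_2&C_3&C_4&D
\end{bmatrix}, \tag{6}
$$

where $A_{14}=-J_{41}^{\mathsf T}$ and $A_{33}$ are invertible and $B_4=G_4=C_4^{\mathsf T}$.

## 3. Our approach

We first compute two block columns of a matrix product and then deduce the theorem from them. Sections 3.1 and 3.2 contain the whole proof.

### 3.1. Two vanishing block columns

Set $Z:=A_{14}^{-\mathsf T}B_4=A_{14}^{-\mathsf T}C_4^{\mathsf T}$. For $V_2\in\mathbb R^{n_2\times r}$, the reduction matrices of [9] are

$$
\mathcal U=\begin{bmatrix}
0&Z\\
V_2&0\\
-A_{33}^{-\mathsf T}A_{23}^{\mathsf T}V_2&A_{33}^{-\mathsf T}(C_3^{\mathsf T}-A_{13}^{\mathsf T}Z)\\
0&0\\
0&I_m
\end{bmatrix},\qquad
\mathcal V=\begin{bmatrix}
0&Z\\ V_2&0\\ 0&0\\ 0&0\\ 0&I_m
\end{bmatrix}. \tag{7}
$$

**Lemma 3.1.** *For $\mathcal P$ in (6) and $\mathcal U$ in (7), the product $\mathcal U^{\mathsf T}\mathcal P(s)z$ does not depend on the third and fourth blocks of $z\in\mathbb C^{n+m}$.*

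*Proof.* The third and fourth block columns of $\mathcal U^{\mathsf T}\mathcal P(s)$ are

$$
\begin{bmatrix}-V_2^{\mathsf T}A_{23}+V_2^{\mathsf T}A_{23}\\ -Z^{\mathsf T}A_{13}-(C_3-Z^{\mathsf T}A_{13})+C_3\end{bmatrix}=0
\qquad\text{and}\qquad
\begin{bmatrix}0\\ -Z^{\mathsf T}A_{14}+C_4\end{bmatrix}=0. \qquad\square
$$

### 3.2. Structure preservation and tangential interpolation

**Theorem 3.2** (Moser and Lohmann [9]). *Consider a regular pH-DAE in staircase form and a matrix $V_2\in\mathbb R^{n_2\times r}$. With the matrices in (7), let $\mathcal P_r:=\mathcal U^{\mathsf T}\mathcal P\mathcal V$.*

*(i) The reduced system matrix has the form*

$$
\mathcal P_r(s)=s\begin{bmatrix}E_{\mathrm p,r}&0\\0&D_\infty\end{bmatrix}
+\underbrace{\begin{bmatrix}-J_{\mathrm p,r}&-G_{\mathrm p,r}\\ G_{\mathrm p,r}^{\mathsf T}&N_{\mathrm p,r}\end{bmatrix}}_{\Gamma_r}
+\underbrace{\begin{bmatrix}R_{\mathrm p,r}&P_{\mathrm p,r}\\ P_{\mathrm p,r}^{\mathsf T}&S_{\mathrm p,r}\end{bmatrix}}_{W_r}, \tag{8}
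$$

*where $E_{\mathrm p,r}=V_2^{\mathsf T}E_{22}V_2\ge0$, $D_\infty=Z^{\mathsf T}E_{11}Z\ge0$, $\Gamma_r^{\mathsf T}=-\Gamma_r$ and $W_r\ge0$. Hence the proper subsystem, obtained by omitting $sD_\infty$, satisfies the pH structural constraints.*

*(ii) Write $A_{\mathrm p,r}:=J_{\mathrm p,r}-R_{\mathrm p,r}$, and let $\sigma\in\mathbb C$ and $b\in\mathbb C^m$. Suppose that $\sigma E-A$ and $\sigma E_{\mathrm p,r}-A_{\mathrm p,r}$ are nonsingular, and that the second block of $(\sigma E-A)^{-1}Bb$ lies in $\operatorname{range}(V_2)$. Then the transfer function $H_r$ of $\mathcal P_r$ satisfies $H_r(\sigma)b=H(\sigma)b$. In particular, (3) holds if $V_2$ is the second block row of a matrix $V$ satisfying (4) and both pencils are nonsingular at the shifts.*

*(iii) If $V_2$ has full column rank, then $H$ and $H_r$ have the same polynomial part, namely $S_{\mathrm p,r}+N_{\mathrm p,r}+sD_\infty$.*

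*Proof.* (i) The matrices $\mathcal U$ and $\mathcal V$ differ only in their third block row. By Lemma 3.1,

$$
\mathcal P_r(s)=\mathcal U^{\mathsf T}\mathcal P(s)\,\mathcal U
=s\,\mathcal U^{\mathsf T}\mathcal E\,\mathcal U+\mathcal U^{\mathsf T}\Gamma\,\mathcal U+\mathcal U^{\mathsf T}W\mathcal U. \tag{9}
$$

Here $\Gamma_r:=\mathcal U^{\mathsf T}\Gamma\,\mathcal U$ is skew-symmetric and $W_r:=\mathcal U^{\mathsf T}W\mathcal U\ge0$. Since $\mathcal E=\operatorname{diag}(E_{11},E_{22},0,0,0)$, the coefficient of $s$ is $\operatorname{diag}(V_2^{\mathsf T}E_{22}V_2,\,Z^{\mathsf T}E_{11}Z)$.

(ii) Let $x=(\sigma E-A)^{-1}Bb$. By assumption, $x_2=V_2c$ for some $c\in\mathbb C^r$. The fourth block row of $(\sigma E-A)x=Bb$ reads $A_{14}^{\mathsf T}x_1=B_4b$, so $x_1=Zb$. Thus $\mathcal V\left[\begin{smallmatrix}c\\ b\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}x\\ b\end{smallmatrix}\right]$ agree outside their third and fourth blocks. Lemma 3.1, the equivalence (2) and the last block row of $\mathcal U$ give, in this order,

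$$
\mathcal P_r(\sigma)\begin{bmatrix}c\\ b\end{bmatrix}
=\mathcal U^{\mathsf T}\mathcal P(\sigma)\begin{bmatrix}x\\ b\end{bmatrix}
=\mathcal U^{\mathsf T}\begin{bmatrix}0\\ H(\sigma)b\end{bmatrix}
=\begin{bmatrix}0\\ H(\sigma)b\end{bmatrix}. \tag{10}
$$

Applying (2) to $\mathcal P_r$ yields $H_r(\sigma)b=H(\sigma)b$.

(iii) If $V_2$ has full column rank, then $E_{\mathrm p,r}>0$, so the polynomial part of $H_r$ is the lower right block of (8). This block is the same for every $V_2$, because the last block columns in (7) do not involve $V_2$. For the choice $V_2=I_{n_2}$, part (ii) applies to every $b$ and all but finitely many $\sigma$, and gives $H_r=H$. The block is therefore also the polynomial part of $H$. $\square$

**Remark 1.** Parts (i) and (ii) contain all assertions of [9, Theorem 3.3]. Part (iii) confirms that $D_\infty$ is the coefficient of the improper part of $H$, which is its meaning in [9]. The rank condition in (iii) already follows from the standing assumption of Section 2.2. Indeed, $V_2c=0$ implies $\mathcal V\left[\begin{smallmatrix}c\\0\end{smallmatrix}\right]=0$, hence $(\sigma_iE_{\mathrm p,r}-A_{\mathrm p,r})c=0$ and $c=0$.

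### 3.3. Representation as a pH-DAE

For completeness, we recall how (8) is turned into a pH-DAE in [9, 10]. Let $V_2$ have full column rank, and write $D_\infty=LL^{\mathsf T}$ with $L\in\mathbb R^{m\times q}$ and $q=\operatorname{rank}D_\infty$. Append the equations

$$
\dot w_1=w_2,\qquad 0=-w_1+L^{\mathsf T}u
$$

to the proper subsystem, and add $Lw_2=D_\infty\dot u$ to its output. In the variables $(w_1,w_2,u)$, the system matrix gains the term

$$
s\begin{bmatrix}I_q&0&0\\0&0&0\\0&0&0\end{bmatrix}
+\begin{bmatrix}0&-I_q&0\\ I_q&0&-L^{\mathsf T}\\ 0&L&0\end{bmatrix},
$$

which respects the structural constraints. The result is a pH-DAE of order $r+2q$ with transfer function $H_r$. The appended pencil has determinant one, so the nonsingularity assumption means the same for this representation as for (8).

**Remark 2.** Minimality of this representation is discussed in [9] but is not an assertion of Theorem 3.3 there. It holds if the proper subsystem is controllable and observable, by the following standard rank argument.

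The Weierstrass form splits any regular realization of $H_r$ into an ODE part and a part $\tilde C(sK-I_k)^{-1}\tilde B$ with nilpotent $K$. The ODE part realizes the strictly proper part of $H_r$ and so has at least $r$ states. Comparing powers of $s$ gives $\tilde CK\tilde B=-D_\infty$ and $\tilde CK^2\tilde B=0$. Hence

$$
k\ge\operatorname{rank}\left(\begin{bmatrix}\tilde C\\ \tilde CK\end{bmatrix}\begin{bmatrix}\tilde B&K\tilde B\end{bmatrix}\right)
=\operatorname{rank}\begin{bmatrix}\tilde C\tilde B&-D_\infty\\ -D_\infty&0\end{bmatrix}\ge2q .
$$

The extra condition cannot be dropped. For $n=n_2=m=r=1$, $E=R=S=V_2=1$, $J=N=0$ and $G=-P=\tfrac12$, the ROM has one state although $H_r\equiv1$.

### 3.4. Discussion

Table 1 lists what each proof needs. The two block columns in Lemma 3.1 replace the whole decoupling calculation, and explicit formulas for the blocks of $\Gamma_r$ and $W_r$ are never required.

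| Assertion | Proof in [9] | Present proof |
|---|---|---|
| Preparation | Two $5\times5$ block transformations, their product with $\mathcal P$, and invariance of $H$ under strict system equivalence | Two block columns of $\mathcal U^{\mathsf T}\mathcal P$ |
| pH structure | The pH property of the decoupled proper subsystem, based on [10, Theorem 1], followed by a projection | The congruence (9) |
| Interpolation | The general interpolation theorem for a model of order $n_1+r+n_3+n_4$, which is then decoupled and identified with $\mathcal P_r$ | The identity (10) |
| Polynomial part | Inversion of the decoupled $4\times4$ block pencil | The case $V_2=I_{n_2}$ |

**Table 1.** Ingredients of the two proofs.

Both underlying mechanisms have precedents. It is a standard fact that a Schur complement of a matrix $M$ can be written as $X^{\mathsf T}MX$, and thus inherits a positive semi-definite symmetric part. For $n_1=n_4=0$ and $V_2=I_{n_2}$, equation (9) is this fact. Structure-preserving elimination of index-one constraints appears in [4], and Schur complements are among the successive transformations used for the staircase form in [10]. Similarly, (10) adapts the usual argument for interpolatory projections, namely that a projected equation reproduces a solution lying in the trial space [2, 5].

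What we add is the observation that both mechanisms apply to (7) in a single step, with index-one and index-two constraints present together. The solution need only lie in the trial space up to its algebraic blocks, because $\mathcal U^{\mathsf T}\mathcal P$ ignores them. Moreover, the fourth block row of (6) is the negative transpose of the fourth block column. The same matrix $Z$ therefore solves the constraint on $x_1$ in $\mathcal V$ and removes the multiplier $x_4$ in $\mathcal U$. This is why $\mathcal U$ can take the place of $\mathcal V$.

## 4. Conclusion

For regular pH-DAEs in staircase form, the two-sided reduction of Moser and Lohmann equals the congruence $\mathcal U^{\mathsf T}\mathcal P\,\mathcal U$, so the reduced structure and dissipation matrices are $\mathcal U^{\mathsf T}\Gamma\,\mathcal U$ and $\mathcal U^{\mathsf T}W\mathcal U$. The cancellation behind this identity also yields tangential interpolation and the matching of the polynomial part whenever both pencils are nonsingular at the shifts. This proves their theorem in full, directly from the definitions.
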